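# Hidden paths: how much can an algorithm gain over the weak condition number of a singular pencil?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak condition number of Lotz and Noferini predicts that a well-conditioned eigenvalue of an $n\times n$ singular pencil of rank $r$ moves by about $\sigma\sqrt{n-r}$ under Gaussian errors of size $\sigma$ in the entries. This is the error of a solver that ignores the singularity. We ask how much an arbitrary method can gain by using it. For large $n$, $2\le r\le n$, a fixed confidence level and any perturbation of mean square norm at most one, we prove that every method makes an error of order at least
$$\sigma\,\frac{n^{J/(2J+1)}}{J},\qquad J=\min\{r-1,\lceil\log n\rceil\},$$
on some pencil of rank $r$ with a single, well-conditioned finite eigenvalue. The examples have the known leading coefficient $e_1e_1^*$, and for such pencils we prove a matching upper bound. On this class the best uniform improvement over the weak condition number is of order $n^{1/(4r-2)}$ for fixed $r$, and of order $\log n$ for $1+\log n\le r\le n/2$. For $r=n-1$, no method uniformly attains the accuracy that the weak condition number predicts.

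## 1 Introduction

For a regular eigenvalue problem, a condition number usually plays two roles. It predicts the error of a stable algorithm, and it tells us how accurately inexact data determine the answer. For a singular pencil these roles separate. A generic perturbation makes the pencil regular, and a standard solver returns the eigenvalues of that regular pencil. A method that knows the original rank can first try to remove part of the perturbation.

Lotz and Noferini [14] analysed the first procedure. Suppose that the entries carry independent Gaussian errors of standard deviation $\sigma$. As $\sigma\to0$, a well-conditioned simple eigenvalue of an $n\times n$ pencil of rank $r<n$ typically moves by $\sigma\sqrt{n-r}$. For a regular pencil it moves by $\sigma$. One may suspect that the extra factor is merely the price of ignoring the rank. Indeed, in the examples below a truncated singular value decomposition removes it, provided that the pencil is fixed and $\sigma\to0$.

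At a given noise level the situation is different. Consider the pencils
$$P_\pm(x)=\begin{bmatrix}x&\theta b^T\\ \theta g&\pm\theta gb^T\end{bmatrix},\tag{1}$$
where $b,g\in\mathbb R^{n-1}$ are unit vectors and $\theta>0$ is small. Each has rank two and one well-conditioned finite eigenvalue, $\pm\theta$. To find the sign, we can multiply the off-diagonal row, the transposed trailing block and the off-diagonal column. The result is $\pm\theta^3$, while the same product formed from pure noise has size $\sigma^3n$. This test works only when $\theta$ exceeds about $\sigma n^{1/3}$. We will see that for random $b$ and $g$ no test does better.

In (1) the first row is joined to the first column by a path of three rank-one terms. A larger rank allows a longer path, which hides the eigenvalue more effectively. Our contributions, all for Gaussian perturbations and large $n$, are:

1. a lower bound for all methods, of order $\sigma n^{1/3},\sigma n^{2/5},\sigma n^{3/7},\dots$ for ranks $2,3,4,\dots$, which reaches $\sigma\sqrt n/\log n$ at logarithmic rank (Theorem 3.1(a));
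2. a matching upper bound, with constants independent of the rank, for well-conditioned pencils with leading coefficient $e_1e_1^*$ (Theorem 3.1(b));
3. a lower bound of order $\sigma\sqrt n/\log^2n$, for small $\sigma$, for methods that may return $n$ candidates without saying which are genuine, as the QZ algorithm does (Theorem 3.3).

### 1.1 Related work

Wilkinson [20] observed that QZ often finds the eigenvalues of singular pencils. De Terán, Dopico and Moro [4] gave the first-order expansion behind this observation, and Lotz and Noferini [14] computed its distribution. Kressner and Šain Glibić [12] proved lower bounds on the weak condition number. Kressner and Plestenjak [11] showed that the randomized methods initiated in [10] produce condition numbers that are unlikely to be much larger than the weak ones; see [6, §14.4.1] for a recent account of the perturbation theory. These results concern specific procedures, to first order. Failures of the staircase algorithm are analysed in [5]. We know of no earlier lower bound for this problem that holds for all methods and grows with the dimension.

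On our class of pencils, finding the eigenvalue amounts to completing one entry of a low-rank matrix. The closest statistical result we know is due to Zhu [22], who found the minimax rate for a missing entry in a one-factor model with a possibly weak factor. There the entries are bounded by a constant times the noise level, so the error is bounded in the same way. We bound an eigenvalue condition number instead.

Logarithmic gains in the estimation of nonsmooth functionals go back to [13, 2]. Thépaut and Verzelen [19] obtained such gains for Schatten norms and singular values of a noisy matrix. The exponent $1/(4r-2)$ also occurs in the estimation of $r$-component mixtures [9, 21].

Several of our tools are borrowed. The lower bound follows Le Cam's method of comparing mixtures, and expresses a derivative through a posterior mean in the spirit of [7]. The upper bound uses subordination for Gaussian matrices [15, 8], which was applied to deconvolution in [1, 18], and the two-constants theorem. The ingredients specific to this paper are the path construction, the decay estimate along the path, and a determinant argument that gives the matching exponent.

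### 1.2 Organization of the paper

Section 2 describes the model and Section 3 states the results. Section 4, the core of the paper, proves the lower bounds. Section 5 constructs a method that attains the bound of Theorem 3.1(a). Section 6 contains concluding remarks, and the appendix proves a lemma on analytic continuation.

## 2 Conditioning at a fixed noise level

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, with $\beta=1$ or $\beta=2$ respectively. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $\delta$ indicates dependence on $\delta$ only.

The rank $r$ of a pencil $P(x)$ is its rank over $\mathbb F(x)$, and $\lambda$ is a finite eigenvalue if $\operatorname{rank}P(\lambda)<r$. For a simple eigenvalue set
$$\gamma_P=\frac{\max|u^*P'(\lambda)v|}{\sqrt{1+|\lambda|^2}},$$
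where the maximum is over unit vectors with $u^*P(\lambda)=0$ and $P(\lambda)v=0$. This agrees with the parameter in [14]; see [11, Eq. (9)].

Put $N=2n^2$. The perturbation $E(x)=E_0+xE_1$ has independent centred Gaussian entries over $\mathbb F$ of variance $1/N$, circularly symmetric in the complex case. We observe $P+\epsilon E$, so the noise level per entry is
$$\sigma=\epsilon/\sqrt N.$$

The weak condition number $\kappa_w(\delta)$ is the $(1-\delta)$-quantile of the first-order sensitivity of $\lambda$ in the direction $E$. Suppose that $r<n$ and $\lambda\in\mathbb F$. By [14, Theorem 4.1], this sensitivity is distributed as $\gamma_P^{-1}(Z_N/Z_{n-r+1})^{1/2}$, with independent $Z_k\sim\mathrm{Beta}(\beta/2,\beta(k-1)/2)$. The variables $kZ_k$ and their reciprocals are bounded in probability, uniformly in $k\ge2$. Hence
$$\kappa_w(\delta)\asymp_\delta\frac1{\gamma_P}\sqrt{\frac{n-r}{N}}.\tag{2}$$

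A lower bound is stronger when the class of inputs is smaller, so we work with a very restricted class.

**Definition 2.1.** Let $\mathcal P_{n,r}$ be the set of pencils $P(x)=A+xe_1e_1^*$, $A\in\mathbb F^{n\times n}$, that have rank $r$ and a simple finite eigenvalue $\lambda_P$ with $\gamma_P\ge1/2$.

For such a pencil, $P(\lambda_P)$ has unit left and right null vectors with $|u_1|,|v_1|\ge1/2$. Partition
$$A=\begin{bmatrix}a&b^*\\ g&K\end{bmatrix}.\tag{3}$$
Since $u_1,v_1\ne0$, we have $g\in\operatorname{range}K$ and $b\in\operatorname{range}K^*$. Block elimination then gives
$$\operatorname{rank}K=r-1,\qquad\lambda_P=b^*K^+g-a.\tag{4}$$
In particular, $\lambda_P$ is the only finite eigenvalue.

**Definition 2.2 (Attainable condition number).** A *method* is a measurable, possibly randomized, map $\hat\lambda$ from pencils to $\mathbb C$. It may depend on $n$, $r$ and $\epsilon$, and its cost is unrestricted. We define $\kappa_*(\delta)$ as the infimum of all $t$ for which some method satisfies
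$$\mathbb P\{|\hat\lambda(P+\epsilon E)-\lambda_P|\le t\epsilon\}\ge1-\delta\qquad\text{for all }P\in\mathcal P_{n,r}.$$

**Remark 2.3.** It matters that $\epsilon$ is fixed before $P$. Consider the method that truncates the observed trailing block to rank $r-1$ and evaluates (4). It is smooth near a fixed $P\in\mathcal P_{n,r}$. Its derivative in the direction $E$ is $-\tilde u^*E_0\tilde v$, where $\tilde u=(1,-(K^+)^*b)$ and $\tilde v=(1,-K^+g)$. These are the shortest null vectors with first coordinate one, so $\|\tilde u\|\|\tilde v\|\le2$. The first-order error therefore has standard deviation at most $2\sigma$, and a first-order analysis cannot detect the obstruction proved below.

## 3 The attainable accuracy of a singular eigenproblem

For $2\le r\le n$ set
$$J=\min\{r-1,\lceil\log n\rceil\},\qquad\psi(n,r)=\frac{n^{J/(2J+1)}}{J}.$$

**Theorem 3.1.** *Let $\delta\in(0,1)$, $n\ge n_0(\delta)$, $2\le r\le n$ and $0<\epsilon\le1$. The following hold over both fields.*

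*(a) For every method $\hat\lambda$ there is a real pencil $P=A+xe_1e_1^*\in\mathcal P_{n,r}$ with $\|A\|_F\le1$ such that*
$$\mathbb P\{|\hat\lambda(P+\epsilon E)-\lambda_P|\ge c\,\delta^2\sigma\,\psi(n,r)\}\ge1-\delta.$$

*(b) There is a method $\hat\lambda$ such that, for every $P\in\mathcal P_{n,r}$,*
$$\mathbb P\{|\hat\lambda(P+\epsilon E)-\lambda_P|\le C_\delta\,\sigma\,\psi(n,r)\}\ge1-\delta.$$

*Consequently $\kappa_*(\delta)\asymp_\delta\psi(n,r)/\sqrt N$.*

On $\mathcal P_{n,r}$ we have $1/2\le\gamma_P\le1$, so (2) gives the following comparison.

**Corollary 3.2.** *Under the same assumptions, let $\kappa_w(\delta)$ be the weak condition number of any $P\in\mathcal P_{n,r}$. Then*
$$\frac{\kappa_w(\delta)}{\kappa_*(\delta)}\asymp_\delta\begin{cases}r\,n^{1/(4r-2)}&\text{if }2\le r\le1+\log n,\\[2pt] \sqrt{1-r/n}\;\log n&\text{if }1+\log n\le r<n.\end{cases}$$

Thus for $1+\log n\le r\le n/2$ the bound of [14] is within a logarithm of the best guarantee that any method can offer. For $r=n-1$ it is smaller than that guarantee by a factor of order $\sqrt n/\log n$. In this regime it cannot be turned into a uniform bound at a fixed noise level, whatever algorithm is used.

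The analysis in [14] asks only that the eigenvalue be close to one of $n$ computed numbers. Granting every method this freedom changes the lower bound by at most one more logarithm.

**Theorem 3.3.** *Let $\delta\in(0,1)$, $n\ge n_0(\delta)$ and $0<\epsilon\le1/n$. For every method that returns $n$ complex numbers, there is a real pencil $P$ of rank at most $n/2$, with coefficients of spectral norm at most one, and a simple eigenvalue $\lambda$ of $P$ with $\gamma_P\ge1/2$, such that the following holds. With probability at least $1-\delta$, all $n$ numbers returned on input $P+\epsilon E$ are at distance at least $c_\delta\,\sigma\sqrt n/\log^2n$ from $\lambda$.*

**Remark 3.4.** The hard pencils depend on $\epsilon$, as Remark 2.3 suggests they must. At the eigenvalue they have nonzero singular values smaller than $\sigma\sqrt n$, which $\gamma_P$ does not register. The lower bounds concern errors in the data, and do not restrict a method that has access to the exact pencil.

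## 4 Probabilistic analysis of hidden paths

We first construct a random pencil whose eigenvalue depends on the weight of the middle edge of a path. We then show that this weight has almost no influence on the law of the data.

We will use the following standard fact [3, Theorem II.13]. The singular values of a $k\times l$ standard real Gaussian matrix, $l\le k$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

### 4.1 The construction

Let $k=n-1$ and $1\le J\le2\log n$. Let $\Pi$ be the orthogonal projector onto $e_1^\perp\subset\mathbb R^n$. Set $z_0=z_{2J+1}=e_1$, and let $z_1,\dots,z_{2J}$ be independent $\mathcal N(0,\Pi/k)$ vectors. Given real weights $w_0,\dots,w_{2J}$, define
$$X=\sum_{j=0}^Jw_{2j}\,z_{2j}z_{2j+1}^T+\sum_{j=1}^Jw_{2j-1}\,z_{2j}z_{2j-1}^T.\tag{5}$$
Thus $w_i$ is the weight of an edge joining $z_i$ to $z_{i+1}$. Even vertices act as left factors and odd vertices as right factors.

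Call the vectors *well spread* if the singular values of $[z_2\ z_4\cdots z_{2J}]$ and of $[z_1\ z_3\cdots z_{2J-1}]$ all lie in $[1/2,3/2]$. For large $n$ this fails with probability at most $Ce^{-cn}$.

**Lemma 4.1.** *Let $\theta>0$ and $\tau\in[\theta/2,\theta]$, and choose*
$$w_0=w_{2J}=\frac{\theta}{8\sqrt J},\qquad w_J=\tau,\qquad w_i=\theta\ \text{ otherwise}.\tag{6}$$
*If the vectors are well spread, then $X+xe_1e_1^T$ has rank $J+1$ and exactly one finite eigenvalue. It is simple and equals*
$$\lambda(\tau)=(-1)^{J+1}\frac{\theta}{64J}\Big(\frac\tau\theta\Big)^{(-1)^J}.$$
*At this eigenvalue there are unit left and right null vectors $u,v$ with $u_1^2,v_1^2\ge4/5$. They lie in the spans of the even and the odd $z_i$, respectively.*

*Proof.* The matrices $U=[z_0\ z_2\cdots z_{2J}]$ and $V=[z_1\ z_3\cdots z_{2J+1}]$ have full column rank, and $X+xe_1e_1^T=UQ(x)V^T$ with
$$Q(x)=\begin{bmatrix}w_0&&&x\\ w_1&w_2\\ &\ddots&\ddots\\ &&w_{2J-1}&w_{2J}\end{bmatrix},\qquad\det Q(x)=\prod_{j=0}^Jw_{2j}+(-1)^Jx\prod_{j=1}^Jw_{2j-1}.$$
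This gives the rank and the eigenvalue.

The last $J$ rows show that the null vector $(y_0,\dots,y_J)$ of $Q(\lambda(\tau))$ with $y_J=1$ satisfies
$$|y_l|=\prod_{j=l+1}^J\frac{w_{2j}}{w_{2j-1}}\le\frac1{4\sqrt J}\qquad(l<J).$$
The minimum norm solution $v'$ of the equations $z_{2l+1}^Tv'=y_l$, $l<J$, is therefore orthogonal to $e_1$ and has norm at most $1/2$. Since $V^T(e_1+v')=y$, normalizing $e_1+v'$ gives $v$. Reversing the path gives $u$. ∎

### 4.2 The middle edge is invisible

**Proposition 4.2.** *Let $n$ exceed an absolute constant, let $0<c_0\le1/64$, and put $\theta=c_0k^{J/(2J+1)}$. Fix weights with $|w_i|\le\theta$ for $i\ne J$. Let $\mu_\tau$ be the law of $X+G+G'$ when $w_J=\tau$, where $G,G'$ are independent standard real Gaussian matrices, independent of $X$. Then for $|\tau|\le\theta$ and every measurable $f$ with values in $[0,1]$,*
$$\Big|\int f\,d\mu_\tau-\int f\,d\mu_0\Big|\le Cc_0.$$

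The law $\mu_0$ is in general far from that of pure noise, since both ends of the path are visible. The proof shows that the information available at the ends decays geometrically towards the middle.

*Proof.* Put $Y=X+G$, and write $\langle\cdot\rangle$ for conditional expectation given $Y$. Define
$$t_i=\|\langle z_iz_J^T\rangle\|_F\quad(0\le i\le2J+1),\qquad t_{-1}=t_{2J+2}=0.$$

*Step 1: reduction to a posterior mean.* The function $\bar f(Y)=\mathbb E_{G'}f(Y+G')$ is smooth. Its gradient is $\mathbb E_{G'}[f(Y+G')G']$, which has Frobenius norm at most one. The derivative $\partial X/\partial\tau$ is $z_{J+1}z_J^T$ or its transpose. Conditioning on $Y$, we get
$$\Big|\frac d{d\tau}\int f\,d\mu_\tau\Big|=\Big|\mathbb E\operatorname{tr}\big(\nabla\bar f(Y)^T\langle\partial X/\partial\tau\rangle\big)\Big|\le\mathbb E\,t_{J+1}.$$
It suffices to prove that $\theta\,\mathbb E\,t_{J+1}\le Cc_0$ whenever $|\tau|\le\theta$.

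*Step 2: a recurrence along the path.* Let $h_i=w_{i-1}z_{i-1}+w_iz_{i+1}$, omitting terms whose indices are out of range. Then
$$X=\sum_{i\text{ even}}z_ih_i^T=\sum_{i\text{ odd}}h_iz_i^T.$$
For a matrix $M$, write $M^{(i)}=M$ if $i$ is even and $M^{(i)}=M^T$ if $i$ is odd. Given $Y$, the density of $(z_1,\dots,z_{2J})$ on $(e_1^\perp)^{2J}$ is proportional to
$$\exp\Big(-\frac k2\sum_{i=1}^{2J}\|z_i\|^2-\frac12\|Y-X\|_F^2\Big).$$
The gradient of the exponent with respect to $z_i$ is $-kz_i+\Pi(Y-X)^{(i)}h_i$. The density has Gaussian decay, so we may integrate by parts against $z_J^T$. This gives
$$k\langle z_iz_J^T\rangle=\mathbf 1_{i=J}\,\Pi+\Pi Y^{(i)}\langle h_iz_J^T\rangle-\Pi\langle X^{(i)}h_iz_J^T\rangle,\qquad1\le i\le2J.\tag{7}$$

To handle the last term, note that for $j=i\pm1$,
$$X^{(i)}z_j=h_j+\rho_j,\qquad\rho_j=\sum_{l\equiv j\ (\mathrm{mod}\ 2)}(z_l^Tz_j-\mathbf 1_{l=j})\,h_l.\tag{8}$$
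Each coefficient in this sum has $L^4$ norm at most $C/\sqrt k$, and each $\|h_l\|$ has $L^4$ norm at most $C\theta$. Hence $\mathbb E\|\rho_j\|^2\le C\theta^2J^2/k$. Since $\theta\le\sqrt k$, the random variable
$$\varrho=\frac{2\theta}k\max_j\langle\|\rho_j\|^2\rangle^{1/2}\qquad\text{satisfies}\qquad\mathbb E\varrho^2\le CJ^3/k.$$

For any square integrable random vector $\xi$, the Cauchy–Schwarz inequality applied to each coordinate of $\xi$ gives
$$\|\langle\xi z_J^T\rangle\|_F^2\le\langle\|\xi\|^2\rangle\,\|\langle z_Jz_J^T\rangle\|\le\langle\|\xi\|^2\rangle\,t_J.\tag{9}$$
In particular, $t_0,t_{2J+1}\le\sqrt{t_J}$.

Put $\alpha=\theta/\sqrt k\le c_0$ and $\Omega=\{\|Y\|\le4\sqrt k\}$. On $\Omega$, relations (7)–(9) yield, for $1\le i\le2J$,
$$t_i\le k^{-1/2}+4\alpha(t_{i-1}+t_{i+1})+\alpha^2(t_{i-2}+2t_i+t_{i+2})+\varrho\sqrt{t_J}.\tag{10}$$

*Step 3: a weighted maximum principle.* Let $q=32\alpha\le1/2$, let $d_i$ be the distance from $i$ to $\{J,J+1\}$, and set
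$$t_*=\max_{1\le i\le2J}q^{d_i}t_i.$$
Then $t_J,t_{J+1}\le t_*$. Since $d_0=d_{2J+1}=J$, every index $j$ satisfies $q^{d_j}t_j\le t_*+q^J\sqrt{t_*}$.

Multiply (10) by $q^{d_i}$ and use $q^{d_i}\le q^{d_j-|i-j|}$. As $8\alpha/q+4\alpha^2/q^2<1/3$, we obtain
$$t_*\le k^{-1/2}+\tfrac13\big(t_*+q^J\sqrt{t_*}\big)+\varrho\sqrt{t_*}.$$
It follows that on $\Omega$,
$$t_{J+1}\le t_*\le C\big(k^{-1/2}+q^{2J}+\varrho^2\big).$$

If the vectors are well spread, then $\|X\|\le\|U\|\|Q(0)\|\|V\|\le5\theta\le\sqrt k$. Together with the bound on $\|G\|$, this shows that $\mathbb P(\Omega^c)\le Ce^{-cn}$. Also $\mathbb E\,t_{J+1}^2\le\mathbb E\|z_J\|^2\|z_{J+1}\|^2=1$. Therefore
$$\theta\,\mathbb E\,t_{J+1}\le C\theta\big(k^{-1/2}+q^{2J}+J^3/k+e^{-cn}\big).$$
The choice of $\theta$ gives
$$\theta q^{2J}=32^{2J}\,\theta^{2J+1}/k^J=c_0(32c_0)^{2J}\le c_0.$$
The other three terms contribute at most $C\theta/\sqrt k\le Cc_0$, because $J\le2\log n$. ∎

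**Corollary 4.3.** *In the setting of Proposition 4.2, use the weights (6), with $\tau$ independent of everything else and uniform on $\{\theta(1-j/(2m)):1\le j\le m\}$. Let $\mathcal L$ be a set of at most $L$ complex numbers computed from $X+G+G'$, possibly with additional randomness. Then*
$$\mathbb P\Big\{\operatorname{dist}(\lambda(\tau),\mathcal L)<\frac\theta{256Jm}\Big\}\le\frac Lm+Cc_0.$$

*Proof.* The $m$ values of $\lambda(\tau)$ are at least $\theta/(128Jm)$ apart. The open discs of half this radius around them are disjoint, so $\mathcal L$ meets at most $L$ of them. If the input has law $\mu_0$, the probabilities of meeting the individual discs thus sum to at most $L$. By Proposition 4.2, each probability changes by at most $Cc_0$ when $\mu_0$ is replaced by the corresponding $\mu_\tau$. Now average over $\tau$. ∎

### 4.3 Proofs of the lower bounds

*Proof of Theorem 3.1(a).* Put $s=\sigma/\sqrt{2\beta}$ and $P(x)=sX+xe_1e_1^T$, with $X$ as in Corollary 4.3. The real part of the constant coefficient of $P+\epsilon E$ can be written as $s(X+G+G')$. The remaining data are independent of $\tau,X,G,G'$, and can be treated as internal randomness of the method.

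Take $L=1$, $m=\lceil4/\delta\rceil$ and $c_0=c\delta$, with $c$ small enough that $Cc_0\le\delta/4$. By Corollary 4.3, the event
$$|\hat\lambda-s\lambda(\tau)|<\frac{s\theta}{256Jm}\tag{11}$$
has probability at most $\delta/2$. The right-hand side of (11) is at least $c\delta^2\sigma\psi(n,r)$.

For large $n$ the vectors are well spread with probability greater than $3/4$. We can therefore fix $\tau$ and well spread vectors for which (11) has probability less than $\delta$. Since $s\le1/(2n)$ and $\theta\le\sqrt n/64$, we have $\|sX\|_F\le1/2$ and $|s\lambda(\tau)|\le1$. Lemma 4.1 gives $\gamma_P\ge4/(5\sqrt2)>1/2$. This proves the claim if $r=J+1$.

If $r>J+1$, let $Z$ be a real matrix of rank $r-J-1$ with $U^TZ=0$ and $ZV=0$. For $\eta>0$, the pencil $P+\eta Z$ has rank $r$ and the same simple eigenvalue, and $u,v$ remain null vectors. As $\eta\to0$, the law of the data converges in total variation to the law for $P$. A sufficiently small $\eta$ completes the proof. ∎

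*Proof of Theorem 3.3.* We use many paths at once. Put $J=\lceil\log n\rceil$, $p=\lfloor n/(40J)\rfloor$ and $k=n-p$. Set $L=\lceil8n/(p\delta)\rceil$ and $m=\lceil8L/\delta\rceil$. Keep $s$ and $c_0$ as above, with $\theta=c_0k^{J/(2J+1)}$.

For $1\le i\le p$, let $X_i$ be an independent copy of the random matrix in Corollary 4.3, with its own weight $\tau_i$. We place it on the $k+1$ coordinates $i,p+1,\dots,n$, with $e_i$ in the role of $e_1$. Define
$$P(x)=\sum_{i=1}^p\Big(sX_i+\Big(x-\frac i{2p}\Big)e_ie_i^T\Big).$$

Since $pJ\le k/16$, with probability at least $1-Ce^{-cn}$ the $pJ$ random even vectors together form a matrix with singular values in $[1/2,3/2]$, and so do the odd ones. On this event the proof of Lemma 4.1 applies with $Q(x)$ replaced by a direct sum of $p$ blocks. The pencil has rank $p(J+1)\le n/2$ and simple eigenvalues
$$\lambda_i=\frac i{2p}+s\lambda(\tau_i),\qquad|s\lambda(\tau_i)|\le s\theta\le\frac1{8p}.$$
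Solving for $v'$ with zero right-hand sides in the other blocks shows that $\gamma_P\ge1/2$ at each of them. Both coefficients have norm at most one.

The open discs $D_i$ of radius $1/(4p)$ around the points $i/(2p)$ are disjoint. So for some fixed $i$ the expected number of outputs in $D_i$ is at most $n/p$. This number exceeds $L$ with probability at most $\delta/8$.

Given a noisy copy of $X_i$, we can simulate the entire input by generating the other paths and the remaining noise. We then run the method and retain its outputs in $D_i$ if there are at most $L$ of them, and none otherwise. After shifting and scaling, this is a procedure covered by Corollary 4.3. Outputs outside $D_i$ are at distance at least $1/(8p)$ from $\lambda_i$. Consequently, the probability that some output lies at distance less than $s\theta/(256Jm)$ from $\lambda_i$ is at most $\delta/8+\delta/8+\delta/4$.

Since $m\le C_\delta\log n$, this distance is at least $c_\delta\sigma\sqrt n/\log^2n$. We conclude by fixing a realization of $P$ as before. ∎

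## 5 A method that attains the bound

It suffices to treat $\mathbb F=\mathbb C$. Given real data, a method can add independent imaginary noise of the same size, which multiplies $\sigma$ by $\sqrt2$. We discard the observed leading coefficient and divide the constant coefficient by $\sigma\sqrt n$. The data then become
$$Y=A+G,$$
where $G$ now has independent complex Gaussian entries of variance $1/n$.

Call $A$ *admissible* if $A+xe_1e_1^*$ has rank $r$ and a finite eigenvalue $\lambda_A$ with unit null vectors satisfying $|u_1|,|v_1|\ge1/2$. This condition is invariant under scaling, holds on $\mathcal P_{n,r}$, and implies (4).

We associate with $A$ a $2\times2$ rational function. Section 5.2 shows that this function determines $\lambda_A$ stably, and Section 5.3 shows that it can be estimated with error $O(n^{-1/2})$.

### 5.1 A regularized Schur complement

For $\operatorname{Im}\omega>0$, define
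$$H_A=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad R_A(\omega)=(H_A-\omega)^{-1},\qquad F_A=\mathbf e^*R_A\mathbf e,\qquad S_A=F_A^{-1},$$
where $\mathbf e=[e_1\ e_{n+1}]$. The inverse exists for every matrix $A$, since
$$\operatorname{Im}(\xi^*F_A(\omega)\xi)=\operatorname{Im}\omega\cdot\|R_A(\omega)\mathbf e\xi\|^2\qquad(\xi\in\mathbb C^2).\tag{12}$$
In terms of the partition (3), block inversion gives
$$S_A(\omega)=\Lambda(a)-\omega I-W^*(H_K-\omega)^{-1}W,\qquad\Lambda(z)=\begin{bmatrix}0&z\\ \bar z&0\end{bmatrix},\quad W=\begin{bmatrix}0&g\\ b&0\end{bmatrix}.\tag{13}$$
In particular, adding $ze_1e_1^*$ to $A$ adds $\Lambda(z)$ to $S_A$.

**Lemma 5.1.** *If $A$ is admissible, then $\|S_A(\omega)+\Lambda(\lambda_A)\|\le4|\omega|^2/\operatorname{Im}\omega$.*

*Proof.* By (13) we may assume that $\lambda_A=0$. Then $(u,0)$ and $(0,v)$ are orthonormal vectors in $\ker H_A$. Projecting onto them gives
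$$\|R_A(\omega)\mathbf e\xi\|\ge\frac{\|\xi\|}{2|\omega|}.\tag{14}$$
By (12), the smallest singular value of $F_A(\omega)$ is at least $\operatorname{Im}\omega/(4|\omega|^2)$. ∎

### 5.2 Stability of the eigenvalue

**Proposition 5.2.** *Let $A,A'$ be admissible, with $r\ge2$, and put $D=S_A-S_{A'}$. Suppose that*
$$\int_3^4\|D(iy)\|^2\,dy\le\nu^2,$$
*where $\nu>0$ is smaller than a suitable absolute constant. Then:*

*(i) $|\lambda_A-\lambda_{A'}|\le C/\log(1/\nu)$;*

*(ii) if $\nu^{1/(2r-1)}\le1/150$, then $|\lambda_A-\lambda_{A'}|\le C\nu^{1/(2r-1)}/(r-1)$.*

*Proof.* Put $d=\det D$. Lemma 5.1 gives
$$\|D(\omega)+\Lambda(\lambda_A-\lambda_{A'})\|\le8|\omega|^2/\operatorname{Im}\omega.\tag{15}$$
Lemma A.1 in the appendix therefore applies. It states that for $h,T>0$,
$$|d(i\eta)|\le h^2e^{-T}\ \text{ for all }\eta\in[h,4h/3]\quad\Longrightarrow\quad|\lambda_A-\lambda_{A'}|\le Ch/T.\tag{16}$$

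(i) By (15) and Cauchy's estimate, $y\mapsto D(iy)$ is $C$-Lipschitz on $[3,4]$. The integral bound then implies $\|D(iy)\|\le C\nu^{2/3}$ there. For small $\nu$ we get $|d(iy)|\le9\nu$. Apply (16) with $h=3$ and $T=\log(1/\nu)$.

(ii) The columns of $W$ in (13) lie in the range of $H_K$, which has dimension $2(r-1)$. By the spectral theorem, $D$ is a constant matrix plus $M=4(r-1)$ terms of the form $\pm\xi_j\xi_j^*/(t_j-\omega)$, with $t_j\in\mathbb R$ and $\xi_j\in\mathbb C^2$. A determinant is affine in the coefficient of each rank-one term. Hence
$$d(i\eta)=\frac{p(\eta)}{\prod_{j=1}^M(t_j-i\eta)}$$
for a polynomial $p$ of degree at most $M$. This is the reason for passing to the determinant: it has the same degree bound as a single entry of $D$, but it is quadratically small.

Expand $p$ in the Legendre polynomials of $[3,4]$. The $j$th polynomial is bounded by $1$ on $[3,4]$ and by $14^j$ on $[0,3]$, and its squared $L^2$ norm is $1/(2j+1)$. For $0<\eta\le3$, this gives
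$$|p(\eta)|\le(M+1)^2\,14^M\int_3^4|p(y)|\,dy\le56^M\int_3^4|p(y)|\,dy.$$
For $y\in[3,4]$ we have $|t_j-iy|\le(4/\eta)|t_j-i\eta|$. Since $|d|\le\|D\|^2$, it follows that
$$|d(i\eta)|\le(224/\eta)^M\nu^2.$$
Choose $h=300\nu^{1/(2r-1)}\le2$, so that $\nu^2=(h/300)^{M+2}$. For $h\le\eta\le4h/3$,
$$|d(i\eta)|\le h^2(224/300)^{4(r-1)}\le h^2e^{-(r-1)}.$$
Apply (16) with $T=r-1$. ∎

### 5.3 Estimating the Schur complement

Let $\widetilde K$ be the trailing $(n-1)\times(n-1)$ block of $Y$. For $2\le y\le4$, define
$$\hat\eta(y)=y+\frac yn\operatorname{tr}(\widetilde K^*\widetilde K+y^2)^{-1}.$$
Then $y\le\hat\eta(y)\le y+1/2$ and $3/4\le\hat\eta'(y)\le5/4$. In particular, the range of $\hat\eta$ contains $[3,4]$. We measure the fit of a candidate $A'$ by
$$\Delta(A')^2=\int_2^4\|S_Y(iy)-S_{A'}(i\hat\eta(y))\|^2\,dy.$$

**Lemma 5.3.** *If $A$ is admissible and $n\ge n_0(\delta)$, then $\Delta(A)\le C_\delta/\sqrt n$ with probability at least $1-\delta$.*

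*Proof.* Adding a multiple of $e_1e_1^*$ to both $A$ and $Y$ changes neither $\hat\eta$ nor $\Delta(A)$. So we may assume that $\lambda_A=0$.

Fix $y\in[2,4]$. Put $R=R_Y(iy)$ and $m=\frac yn\operatorname{tr}(Y^*Y+y^2)^{-1}$. Both diagonal blocks of $R$ have trace $inm$. If $G'$ is an independent copy of $G$, it follows that $\mathbb E_{G'}[H_{G'}RH_{G'}]=imI$. Gaussian integration by parts gives
$$\mathbb E[H_GR]=-\mathbb E[H_{G'}RH_{G'}R]=-i\,\mathbb E[mR].$$
Taking expectations in $(H_A+H_G-iy)R=I$, we obtain
$$\big(H_A-i(y+\mathbb Em)\big)\,\mathbb ER=I+i\,\mathbb E[(m-\mathbb Em)R].\tag{17}$$

By the resolvent identity, $m$ and each entry of $R$ are $C$-Lipschitz functions of $G$ in the Frobenius norm. The Gaussian Poincaré inequality bounds their variances by $C/n$. Thus (17) gives
$$\|\mathbb ER-R_A(i(y+\mathbb Em))\|\le C/\sqrt n.$$
Interlacing of the singular values of $Y$ and $\widetilde K$ gives $|\hat\eta(y)-y-m|\le C/n$. The map $\eta\mapsto R_A(i\eta)$ is $1/4$-Lipschitz for $\eta\ge2$. Combining these facts,
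$$\mathbb E\|F_Y(iy)-F_A(i\hat\eta(y))\|^2\le C/n.\tag{18}$$

It remains to pass to the inverses. Lemma 5.1 gives $\|S_A(i\hat\eta(y))\|\le18$. With probability at least $1-Ce^{-cn}$ we have $\|G\|\le3$. On this event, the identity $R_A=(I+R_AH_G)R_Y$ and (14) imply $\|R_Y(iy)\mathbf e\xi\|\ge\|\xi\|/(5y)$. By (12), $\|S_Y(iy)\|\le100$. Now use $S_Y-S_A=S_Y(F_A-F_Y)S_A$, integrate (18) over $y$, and apply Markov's inequality. ∎

*Proof of Theorem 3.1(b).* Fix a dense sequence in the set of admissible matrices. Let $A'$ be its first member for which $\Delta(A')$ is within $n^{-1/2}$ of the infimum over the sequence. This choice is measurable. The method returns $\sigma\sqrt n\,\lambda_{A'}$.

Since $\Delta$ is continuous, $\Delta(A')\le\Delta(A)+n^{-1/2}$. On the event of Lemma 5.3, the triangle inequality and the substitution $\eta=\hat\eta(y)$ show that Proposition 5.2 applies with $\nu=C_\delta/\sqrt n$. For $n\ge n_0(\delta)$ we may assume that $n^{-1/2}\le\nu\le n^{-1/4}$. We claim that
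$$|\lambda_A-\lambda_{A'}|\le C\nu^{1/(2J+1)}/J.\tag{19}$$

If $\nu^{1/(2J+1)}>1/150$, then (19) follows from part (i), because $J\le C\log(1/\nu)$. This case includes $J=\lceil\log n\rceil$, for which $\nu^{1/(2J+1)}\ge e^{-1/4}$. In the remaining case $J=r-1$, and (19) is part (ii).

Multiplying (19) by $\sigma\sqrt n$ bounds the error by $C_\delta\,\sigma n^{J/(2J+1)}/J$. ∎

## 6 Conclusions and outlook

The weak condition number was designed to describe solvers that know nothing about the singularity of their input. For ranks between $1+\log n$ and $n/2$, it is also, up to a logarithm, a limit on what any method can guarantee from noisy data. This remains so when the rank, the leading coefficient and the noise level are all known. A polynomial gain is possible on our class when the rank is bounded, and Theorem 3.1 gives its exact order.

Three questions remain open. First, our upper bound covers only the leading coefficient $e_1e_1^*$, and we do not know whether the exponent $(r-1)/(2r-1)$ can be attained for general pencils of rank $r$. Second, the method of Section 5 establishes sharpness, but we make no claim about its cost, and an efficient method with the same accuracy would be of interest. Third, we have not determined the correct power of the logarithm in Theorem 3.3.

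## Appendix A. Analytic continuation of a determinant

Let $\varpi(\omega)$ be the harmonic measure of the segment $I=[i,13i/12]$ in the upper half-plane with $I$ removed. This function is positive and harmonic, and it vanishes on the real axis. By Hopf's boundary lemma [16, Chapter 2],
$$\varpi(iy)\ge cy\qquad(0<y\le1/4).\tag{20}$$
The two-constants theorem [17, §4.3] states in this setting that a holomorphic function $\phi$ on the upper half-plane, with $|\phi|\le1$ everywhere and $|\phi|\le e^{-T}$ on $I$, satisfies $|\phi(\omega)|\le e^{-T\varpi(\omega)}$.

**Lemma A.1.** *Let $D$ be a holomorphic $2\times2$ matrix function on the upper half-plane, and suppose that for some $z\in\mathbb C$,*
$$\|D(\omega)+\Lambda(z)\|\le8|\omega|^2/\operatorname{Im}\omega.$$
*If $h,T>0$ and $|\det D(i\eta)|\le h^2e^{-T}$ for $h\le\eta\le4h/3$, then $|z|\le Ch/T$.*

*Proof.* Assume $z\ne0$ and put $a=|z|/64$. Both singular values of $\Lambda(z)$ equal $64a$. For $0<\eta\le4a$, both singular values of $D(i\eta)$ are therefore at least $32a$, and
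$$|\det D(i\eta)|\ge1024a^2.\tag{21}$$
If $h\le4a$, then (21) contradicts the hypothesis at $\eta=h$. Hence $a<h/4$.

On the half-plane $\operatorname{Im}\omega>a$ we have $\|D(\omega)\|\le64a+8|\omega|^2/a\le72|\omega|^2/a$. So
$$\phi(\omega)=\frac{a^2\det D(\omega)}{72^2\,\omega^4}$$
is bounded by one there. By hypothesis, $|\phi|\le e^{-T}$ on $[ih,4ih/3]$. By (21), $|\phi(2ia)|\ge1/81$.

The map $\omega\mapsto(\omega-ia)/h$ takes this half-plane to the upper half-plane. It takes $2ia$ to $ia/h$, and it takes $[ih,4ih/3]$ to a segment containing $I$. The two-constants theorem and (20) give $1/81\le e^{-cTa/h}$. Thus $|z|=64a\le Ch/T$. ∎
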